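# On the Limits of Graphical Model Selection with Unknown Block Boundaries and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn the graph of a $p$-dimensional, conditionally Gaussian process whose covariance matrix is constant on blocks of at least $L$ samples. For known blocks and predetermined covariances, Tran, Abramenko and Jung showed that order $\rho^{-2}\log p$ samples suffice if the minimum connection strength satisfies $\rho^2\gtrsim 1/L$. We allow the block boundaries to be unknown and the covariances to react to earlier samples. Their bound survives both changes. Below their threshold, either change alone costs only a constant factor, and the optimal sample size is of order $\log p/(L\rho^4)$. Both changes together raise it to $\log p/(L^2\rho^6)$, which is tight up to a power of $\log(1/\rho)$. For $\rho\lesssim 1/L$ no sample size suffices: we construct two processes with different graphs and exactly the same law.

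## I. Introduction

A graphical model describes which components of a system interact directly. Estimating this graph from data is called graphical model selection (GMS). For i.i.d. Gaussian samples with bounded degree and condition number, edges of strength $\rho$ among $p$ components require order $\rho^{-2}\log p$ samples [1], [2].

Tran, Abramenko and Jung [1] obtained the same rate for non-stationary samples consisting of i.i.d. blocks of length $L$. Their theorem has three restrictions. The edges must satisfy $\rho^2\ge 24\beta/L$, where $\beta$ bounds the condition number. The block boundaries must be known. The covariance matrices must be fixed before sampling starts. For a time series the last two restrictions are substantial, since regime changes are rarely announced and may be responses to what the system has just done.

With known groups of samples, weak effects can be pooled by chi-square statistics. Optimal boundaries of this type appear in [3] for normal means and in [4] for precision matrices. The test in [4] is calibrated for groups whose size is much larger than the squared number of groups. Methods for unknown boundaries [5], [6] estimate the change points, and so need jumps large enough to be located. Neither line of work allows the covariances to depend on past samples.

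**Contribution.** We determine how far the theorem of [1] extends when the three restrictions are removed. For fixed degree and condition number, the required sample size divided by $\log p$ has the following order.

| | $\rho\gtrsim L^{-1/2}$ | $L^{-1}\lesssim\rho\lesssim L^{-1/2}$ | $\rho\lesssim L^{-1}$ |
|---|---|---|---|
| Known blocks, with or without feedback | $\rho^{-2}$ | $L^{-1}\rho^{-4}$ | $L^{-1}\rho^{-4}$ |
| Unknown blocks, no feedback | $\rho^{-2}$ | $L^{-1}\rho^{-4}$ | $L^{-1}\rho^{-4}$ |
| Unknown blocks and feedback | $\rho^{-2}$ | $L^{-2}\rho^{-6}$ | impossible |

The entry $L^{-2}\rho^{-6}$ is tight up to a power of $\log(1/\rho)$. The other entries and both thresholds are tight up to constants. The main results are the two lower bounds in the last row. The middle row shows that they are not caused by unknown boundaries alone, even when the change points cannot be located.

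The idea of switching a signal so that an observer's posterior stays balanced comes from work on hiding a drift in Brownian motion [7], [8]. Those constructions impose no minimum holding time, whereas our bounds quantify its effect. For the middle row we use a jackknife identity. It extends to arbitrary statistics the exact bias cancellation known for difference-based variance estimators [9], [10].

**Outline.** Section II defines the model and Section III states the results. The proofs are in Section IV, with one distributional lemma deferred to the Appendix.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Matrices and vectors are bold. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$.

## II. Problem Formulation

Let $(\mathcal F_n)_{n\ge0}$ be a filtration, which may contain unobserved randomness. We observe
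$$\mathbf x[n]=\mathbf C[n]^{1/2}\mathbf z[n]\in\mathbb R^p,\qquad n=1,\dots,N. \tag{1}$$
The covariance matrix $\mathbf C[n]$ is $\mathcal F_{n-1}$-measurable. The noise $\mathbf z[n]\sim\mathcal N(\mathbf 0,\mathbf I)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. As in [1], the samples have mean zero and are uncorrelated.

Put $\mathbf K[n]=\mathbf C[n]^{-1}$. The target is a deterministic graph $\mathcal G$ on $\{1,\dots,p\}$ such that $K_{ij}[n]=0$ for all $n$ whenever $i\ne j$ are not adjacent. The neighbourhood of node $i$ is $\mathcal N(i)$. The following assumptions are required to hold almost surely.

**Assumption 1.** For every ordered pair $(i,j)$ of adjacent nodes,
$$\frac1N\sum_{n=1}^N \frac{K_{ij}^2[n]}{K_{ii}^2[n]}\ge\rho^2 .$$

**Assumption 2.** All degrees of $\mathcal G$ are at most $s$, where $s\ge1$.

**Assumption 3.** All eigenvalues of every $\mathbf C[n]$ lie in $[1,\beta]$.

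**Assumption 4.** The set $\{1,\dots,N\}$ splits into intervals of length at least $L$, called blocks, on each of which $\mathbf C[n]$ is constant.

In particular $N\ge L$. The process has *no feedback* if the sequence $\mathbf C[n]$ is deterministic. It has *known blocks* if $L$ divides $N$ and the blocks are the consecutive intervals of length $L$. The model of [1] has both properties. Without feedback, $\mathcal G$ is the conditional independence graph of [1]. In general it is the union of the conditional independence graphs of $\mathbf x[n]$ given $\mathcal F_{n-1}$.

A GMS method sees the samples and knows $\rho,s,\beta,L$. It *has error at most $\eta$* on a class if $\mathrm P\{\widehat{\mathcal G}\ne\mathcal G\}\le\eta$ for every process in the class. The *general class* consists of all processes (1) satisfying Assumptions 1–4. We take $p\ge2$ and $\eta\le1/2$, and write $\tau=\log(p/\eta)$.

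## III. Hidden Edges and Sample Size

Our first result gives necessary sample sizes. Part (a) is the familiar chi-square boundary (cf. [3], [4]) and is included for comparison.

**Theorem 1.** *Let $p\ge5$, $\beta\ge2$ and $\rho\le1/4$.*

*(a) If a method has error at most $1/3$ for known blocks without feedback, then*
$$N\ge c\Big(\frac1{\rho^2}+\frac1{L\rho^4}\Big)\log p .$$

*(b) If $\rho\ge1/L$ and a method has error at most $1/3$ on the general class, then*
$$N\ge c\Big(\frac1{\rho^2}+\frac1{L^2\rho^6}\Big)\log p .$$

The process behind (b) has one edge, of weight $\pm\rho$. Its change times are independent of the noise. At each of them the edge takes the sign that the past samples make less likely.

The exponent has a simple heuristic explanation. The posterior mean of the sign diffuses with variance $\rho^2$ per sample and is pushed towards zero at speed $1/L$. It therefore stays at size $L\rho^2$, and each sample carries information $\rho^2(L\rho^2)^2$. When $\rho\lesssim1/L$, the push is strong enough to cancel each fluctuation at once.

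**Theorem 2.** *Let $\beta\ge2$. For every $L$ there are two infinite processes of the form (1), satisfying Assumption 3 and having all blocks of length at least $L$, such that:*

- *the observed sequences $(\mathbf x[n])_{n\ge1}$ have exactly the same law;*
- *the first process has no edges;*
- *the second has the single edge $\{1,2\}$, and its averages in Assumption 1 have lower limit at least $c/L^2$ almost surely.*

*Moreover, if $\rho\le c/L$, then for every $N\ge L$ no method has error at most $1/3$ on the general class.*

The next two theorems show that these bounds are the right ones. Like the method of [1], the estimators search exhaustively over neighbourhoods.

**Theorem 3.** *Let $L\ge Cs$.*

*(a) On the general class, error at most $\eta$ is achievable if $\rho^2\ge C\beta/L$ and $N\ge C\beta\tau/\rho^2$.*

*(b) If the blocks are known, or if there is no feedback, then for every $\rho>0$ error at most $\eta$ is achievable when*
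$$N\ge C\Big(\frac{\beta}{\rho^2}+\frac{\beta^2}{L\rho^4}\Big)\tau .$$

Up to absolute constants, part (a) is the guarantee of [1], now for unknown blocks and with feedback. Part (b) removes the condition on $\rho^2L$.

**Theorem 4.** *There is a constant $C=C(s,\beta)$ such that, if $C/L\le\rho\le1/4$, error at most $\eta$ is achievable on the general class when*
$$N\ge C\log^{6s+10}(1/\rho)\Big(\frac1{\rho^2}+\frac1{L^2\rho^6}\Big)\tau .$$

Thus, for fixed $s$ and $\beta$, the graph becomes identifiable at $\rho\asymp1/L$. We do not know whether the logarithmic factor in Theorem 4 is needed, and its constant is at least exponential in $s$.

Without feedback, unknown boundaries are harmless because of the following identity.

**Lemma 5.** *Let $y_1,\dots,y_N$ be independent, with laws that are constant on blocks of length at least $L$. Let $f$ be a function of $k\ge2$ arguments, integrable on every window below. Let $S(y)$ be the sum of $f$ over all windows of $k$ consecutive entries of $y$. Let $g[n]$ be the mean of $f$ at $k$ independent copies of $y_n$. If $y^{-I}$ is obtained by deleting an interval $I$ with $|I|\le L-k+1$, then*
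$$\mathrm E\{S(y)-S(y^{-I})\}=\sum_{n\in I}g[n].$$

*Proof.* Both sequences have all blocks of length at least $k-1$, so every window meets at most two blocks. A block of length $n_b$ contains $n_b-k+1$ windows. Each boundary is crossed by $k-1$ windows, whose total mean depends only on the two adjacent laws. Deleting $I$ changes the block lengths but not the list of laws. The boundary terms therefore cancel. ∎

## References

[1] N. Tran, O. Abramenko and A. Jung, "On the sample complexity of graphical model selection from non-stationary samples," arXiv:1701.04724.

[2] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," *Proc. IEEE ISIT*, 2010.

[3] M. Kolar, J. Lafferty and L. Wasserman, "Union support recovery in multi-task learning," arXiv:1008.5211.

[4] Z. Ren, Y. Kang, Y. Fan and J. Lv, "Tuning-free heterogeneity pursuit in massive networks," arXiv:1606.03803.

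[5] M. Kolar and E. P. Xing, "Estimating networks with jumps," arXiv:1012.3795.

[6] A. J. Gibberd and S. Roy, "Multiple changepoint estimation in high-dimensional Gaussian graphical models," arXiv:1712.05786.

[7] M. Rásonyi, W. Schachermayer and R. Warnung, "Hiding a drift," *Ann. Probab.*, vol. 37, 2009.

[8] V. Prokaj, M. Rásonyi and W. Schachermayer, "Hiding a constant drift," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 47, 2011.

[9] H.-G. Müller and U. Stadtmüller, "Discontinuous versus smooth regression," *Ann. Statist.*, vol. 27, 1999.

[10] N. Hao, Y. S. Niu and H. Xiao, "Equivariant variance estimation for multiple change-point model," arXiv:2108.09431.

[11] J. M. Romero-Jerez and F. J. Lopez-Martinez, "A new framework for the performance analysis of wireless communications under Hoyt (Nakagami-q) fading," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

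## IV. Proof of the Main Results

Auxiliary symbols in Sections IV-A and IV-B are local to those sections. In both we specify two components, whose precision matrix stays within $1/4$ of $\mathbf I$ in spectral norm. The other components are independent white noise. Multiplying all samples by $\sqrt{3/2}$ then gives Assumption 3 with $\beta=2$ and leaves the connection strengths unchanged.

### A. Proof of Theorem 1

Let
$$\mathbf K[n]=\begin{pmatrix}1&\sigma_n\rho\\ \sigma_n\rho&1\end{pmatrix},\qquad\sigma_n\in\{-1,1\},$$
so that Assumption 1 holds. Write $y_n=x_1[n]x_2[n]$. Its conditional moments up to order four are bounded by a constant. Given the past and $\sigma_n$, the density of $\mathbf x[n]$ relative to $\mathcal N(\mathbf 0,\mathbf I)$ is $\sqrt{1-\rho^2}\,e^{-\sigma_n\rho y_n}$.

Let $\mathcal X_n$ be generated by the first $n$ samples, and put
$$M_n=\mathrm E\{\sigma_n\mid\mathcal X_{n-1}\},\qquad \widetilde M_n=\mathrm E\{\sigma_n\mid\mathcal X_n\}.$$
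The law of $\mathbf x[n]$ given $\mathcal X_{n-1}$ has $\chi^2$-divergence from $\mathcal N(\mathbf 0,\mathbf I)$ equal to
$$(1-\rho^2)\Big[\frac{1-M_n^2}2+\frac{1+M_n^2}{2\sqrt{1-4\rho^2}}\Big]-1\le\rho^2M_n^2+C\rho^4 .$$
By the chain rule, the Kullback–Leibler divergence $D$ of the observed process from white noise satisfies
$$D\le\rho^2\sum_{n=1}^N\mathrm EM_n^2+CN\rho^4. \tag{2}$$

Place the edge on a uniformly chosen pair of nodes. The mutual information between the pair and the samples is at most $D$. Since $\binom p2\ge10$, Fano's inequality shows that error at most $1/3$ requires
$$D\ge\tfrac13\log\tbinom p2. \tag{3}$$

We will use the following observation. Suppose that, given $\mathcal X_{k-1}$ and $\sigma_k$, an event $A$ is independent of $\mathbf x[k]$. The conditional densities of $\mathbf x[k]$ under $A$ and under $A^c$ are then mixtures of the same two densities. Observing $\mathbf x[k]$ changes the log-odds of $A$ by at most $2\rho|y_k|$, and so
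$$\big|\mathrm P\{A\mid\mathcal X_k\}-\mathrm P\{A\mid\mathcal X_{k-1}\}\big|\le\rho|y_k|/2. \tag{4}$$
In particular $|\widetilde M_n-M_n|\le\rho|y_n|$.

**Part (a).** Give the blocks independent uniform signs. This is a mixture of processes without feedback. Within each block, $M_n$ is a martingale started at zero, so $\mathrm EM_n^2\le1\wedge CL\rho^2$. Now (2) and (3) give the claim.

**Part (b).** Put $\kappa=L\rho^2$. A constant sign already gives $N\ge c\rho^{-2}\log p$, so we may assume $\kappa\le1/40$.

Let $\gamma=1/(8L)$. At each time, toss a coin with success probability $\gamma$, independently of everything else. A hidden clock rings at time $1$. It rings at a later time $n$ if the coin succeeds, the previous ring was at time $n-L$ or earlier, and $n\le N-L+1$. Let $\sigma_1$ be uniform, and define recursively
$$\sigma_{n+1}=\begin{cases}-\operatorname{sign}\widetilde M_n&\text{if the clock rings at time }n+1,\\ \sigma_n&\text{otherwise,}\end{cases}$$
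with $\operatorname{sign}0=1$. Assumption 4 holds by construction.

Fix $n$ with $L\le n\le N-L$. Let $A_n$ be the event that the clock rang in $\{n-L+2,\dots,n\}$, so that it cannot ring at time $n+1$. The coins at these times are independent of $\mathcal X_{n-L}$, whence $\mathrm P\{A_n\mid\mathcal X_{n-L}\}\le1/8$.

The clock is independent of the noise, so (4) applies to the martingale $k\mapsto\mathrm P\{A_n\mid\mathcal X_k\}$. By Burkholder's inequality, its change over $L$ steps has fourth moment at most $C\kappa^2$. Hence
$$B_n=\big\{\mathrm P\{A_n\mid\mathcal X_n\}>1/4\big\}\quad\text{satisfies}\quad\mathrm P\{B_n\}\le C\kappa^2. \tag{5}$$

The switching rule gives $M_{n+1}=\widetilde M_n-d_n\operatorname{sign}\widetilde M_n$, where
$$d_n=2\gamma\,\mathrm P\{\sigma_n=\operatorname{sign}\widetilde M_n,\ A_n^c\mid\mathcal X_n\}.$$
The favoured sign has posterior probability at least $1/2$. Thus $d_n\ge\gamma/2$ outside $B_n$, and always $0\le d_n\le2\gamma\le\rho$.

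Apply the Taylor bound $|a+b|^3\le|a|^3+3a|a|b+3|a|b^2+|b|^3$ to the martingale step from $M_n$ to $\widetilde M_n$, and then to the step from $\widetilde M_n$ to $M_{n+1}$. This gives
$$\mathrm E|M_{n+1}|^3-\mathrm E|M_n|^3\le-\tfrac32\gamma\big(\mathrm E\widetilde M_n^2-\mathrm P\{B_n\}\big)+C\rho^2\,\mathrm E|\widetilde M_n|+C\rho^3 .$$
We have $\rho^2=8\gamma\kappa$, and $\rho\le\kappa$ because $\rho\ge1/L$. By (5) and $C\kappa|\widetilde M_n|\le\frac12\widetilde M_n^2+C'\kappa^2$, the right side is at most $-\gamma\,\mathrm E\widetilde M_n^2+C\gamma\kappa^2$.

Sum over $L\le n\le N-L$, use $\mathrm EM_n^2\le\mathrm E\widetilde M_n^2$, and bound each of the at most $2L$ remaining terms by one. We obtain
$$\sum_{n=1}^N\mathrm EM_n^2\le10L+CN\kappa^2 .$$
By (2), $D\le1/4+CNL^2\rho^6$. Comparison with (3) completes the proof. ∎

### B. Proof of Theorem 2

We start from two priors on $\mathbf K$ that one sample cannot distinguish. We then use feedback to restore these priors after every sample, without ending any block early. Replacing $L$ by $L\vee L_0$ changes only constants, so we assume that $L$ exceeds a large absolute constant $L_0$.

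**Step 1: two priors.** Put $\delta=1/L$, $\mu=1/(500L)$ and $\Delta=\sqrt{(1+\delta)^2-\mu^2}$. For $\theta\in[0,2\pi)$ define
$$\mathbf K^0_\theta=(1+\delta+\mu\cos\theta)\mathbf I,\qquad \pi_0(d\theta)=\frac{\Delta}{1+\delta+\mu\cos\theta}\,\frac{d\theta}{2\pi},$$
$$\mathbf K^1_\theta=(1+\delta)\mathbf I+\mu\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad \pi_1(d\theta)=\frac{d\theta}{2\pi}.$$
Both $\pi_0$ and $\pi_1$ are probability measures. Let $u=\|\mathbf x\|^2/2$ and let $\psi$ be the polar angle of $\mathbf x$. The two Gaussian densities relative to $\mathcal N(\mathbf 0,\mathbf I)$ are
$$r^0_\theta(\mathbf x)=(1+\delta+\mu\cos\theta)e^{-(\delta+\mu\cos\theta)u},\qquad r^1_\theta(\mathbf x)=\Delta e^{-(\delta+\mu\cos(\theta-2\psi))u}.$$
By periodicity,
$$\int r^0_\theta\,d\pi_0=\int r^1_\theta\,d\pi_1=:q. \tag{6}$$
This is the known representation of the Hoyt law as a mixture of Rayleigh laws (see [11]).

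Set $\bar r(\mathbf x)=(1+\delta+\mu)e^{-(\delta-\mu)u}$ and $\varepsilon(\mathbf x)=2\mu(1+u)$. For $a\in\{0,1\}$ and every $\theta$,
$$(1-\varepsilon)\bar r\le r^a_\theta\le\bar r. \tag{7}$$

Given any $\mathbf x_1,\dots,\mathbf x_L$, write $R_t=\prod_{k\le t}\bar r(\mathbf x_k)$, $\varepsilon_t=\varepsilon(\mathbf x_t)$ and $U_t=u_1+\dots+u_t$. Then $R_t\le e^{2-U_t/(2L)}$. Comparison with an integral gives $\sum_tu_te^{-U_t/(2L)}\le2L$. Since $U_L\ge U_t$, it follows that
$$\sum_{t=1}^LR_t\varepsilon_t\le0.1,\qquad R_L\sum_{t=1}^L\varepsilon_t\le0.1, \tag{8}$$
both sums being at most $6e^2\mu L$. These bounds hold for all sample values, which is what makes an exact construction possible.

**Step 2: the switching rule.** Fix $a\in\{0,1\}$ and put $w=1/20$. The system is either *idle*, with precision matrix $\mathbf I$, or *active* in a state $\theta$, with precision matrix $\mathbf K^a_\theta$. Divide time into epochs of $L$ samples. An idle system is *free* if it was also idle throughout the preceding epoch.

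The first epoch is idle. At its end the system moves to an active state in $d\theta$ with probability $w\pi_a(d\theta)$. We maintain the following invariant.

> At the start of each later epoch, given all earlier samples, the system is active in $d\theta$ with probability $w\pi_a(d\theta)$, and it is free with probability at least $1/2$.

Consider such an epoch, with samples $\mathbf x_1,\dots,\mathbf x_L$, and condition on the earlier samples. The *mass* of a hidden event is its posterior probability multiplied by the density, relative to white noise, of the samples seen so far in this epoch. Observing $\mathbf x_t$ multiplies the mass of state $\theta$ by $r^a_\theta(\mathbf x_t)$ and leaves idle masses unchanged. Masses are functions of the observed past, so the switching probabilities may depend on them.

*Rule 1.* After sample $t<L$, a free system moves to $d\theta$ with probability
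$$\frac{wR_{t-1}\,(\bar r-r^a_\theta)(\mathbf x_t)\,\pi_a(d\theta)}{\text{current free mass}} .$$

By (7) and (8), this is nonnegative and moves a total mass of at most $0.1w$ during the epoch. The free mass starts at $1/2$ or more, so the rule is well defined. By induction on $t$, the active mass just before sample $t$ is $wR_{t-1}\pi_a$.

After sample $L$, let $Z$ be the total mass and $Z_0$ the idle mass. Then
$$1-1.1w\le Z_0\le1,\qquad Z_0\le Z\le Z_0+we^2 .$$
Let $\nu(d\theta)$ be the mass of the systems activated by Rule 1 in this epoch. By (7) and (8),
$$\nu\le w\Big(R_L-\prod_{t=1}^Lr^a_\theta(\mathbf x_t)\Big)\pi_a\le wR_L\sum_{t=1}^L\varepsilon_t\;\pi_a\le0.1\,w\pi_a .$$

*Rule 2.* After sample $L$, a system that was active throughout the epoch becomes idle. A system activated during the epoch keeps its state. A system that was idle moves to $d\theta$ with probability $(wZ\pi_a-\nu)(d\theta)/Z_0$.

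The last measure is at least $0.8w\pi_a$ and has total mass at most $wZ/Z_0<1$. After Rule 2 the active mass is $wZ\pi_a$. The posterior probability of being free is at least $Z_0/Z-w>1/2$. Dividing all masses by $Z$ restores the invariant. Every idle or active spell contains a whole epoch, so all blocks have length at least $L$.

**Step 3: equality of the laws.** Given the earlier samples, the density of an epoch relative to white noise is its total mass. By (6), this is
$$Z=1-w-w\sum_{t=1}^{L-1}R_{t-1}(\bar r-q)(\mathbf x_t)+wR_{L-1}\,q(\mathbf x_L).$$
It does not depend on $a$, so the two observed processes have the same law. For $a=0$ all precision matrices are diagonal.

**Step 4: strength of the edge.** Let $a=1$. Call an epoch *good* if it is spent in one active state with $\sin^2\theta\ge1/2$. A good epoch contributes at least $L\mu^2/4$ to both sums in Assumption 1.

In any three consecutive epochs, the system is idle at the last sample of at least one. By Rule 2, the next epoch is then good with conditional probability at least $0.4w=1/50$. Hence each successive group of four epochs contains a good epoch with conditional probability at least $1/50$. The number of good epochs in $k$ groups stochastically dominates a binomial variable with parameters $k$ and $1/50$. By Hoeffding's inequality and the Borel–Cantelli lemma, the average strength has lower limit at least $\mu^2/800$ almost surely.

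**Step 5: finite $N$.** We modify the processes so that Assumptions 1 and 4 hold surely on $\{1,\dots,N\}$.

Suppose first that $N\ge CL$. In both processes, hold the state fixed over the last $L$ samples. For $a=1$, the first $\lfloor N/2\rfloor$ samples contain at least $N/(1000L)$ good epochs with probability at least $0.99$. If they do not, hold the state at time $\lfloor N/2\rfloor$ for $L$ more samples and then use $\mathbf K^1_{\pi/2}$ until the end. Both processes now belong to the general class whenever $\rho\le\mu/64$.

Their first $N-L$ samples are within total variation $0.01$. Every precision matrix is within $2/L$ of $\mathbf I$. Given the past, the last $L$ samples therefore have divergence at most $C/L$ from white noise. By Pinsker's inequality, the two full laws are within total variation $0.01+C/\sqrt L<1/3$.

If $N<CL$, the constant precision matrices $\mathbf I$ and $\mathbf K^1_{\pi/2}$ already give total variation at most $C/\sqrt L<1/3$. In either case, every method errs with probability greater than $1/3$ on one of the two processes. ∎

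### C. Reduction of GMS to Testing

Fix a node $i$. Consider pairs $(T,U)$ of disjoint sets of other nodes, with $|T|\le s$ and $1\le\ell:=|U|\le s$. Call a pair *null* if $\mathcal N(i)\subseteq T$, and *complete* if $U=\mathcal N(i)\setminus T$. It suffices to give, for each pair, a test that accepts when the pair is null and rejects when it is complete, with both error probabilities at most
$$e^{-5\ell\tau}. \tag{9}$$

Indeed, estimate $\mathcal N(i)$ by a smallest set $T$ that is accepted for every $U$. An error requires either the rejection of a null pair $(\mathcal N(i),U)$, or the acceptance of a complete pair with $|T|\le|\mathcal N(i)|$. For given $\ell$ there are at most $p^\ell$ pairs of the first kind. There are at most $p^{2\ell}$ of the second kind, because $|T\setminus\mathcal N(i)|\le\ell$. The total error over all nodes is at most $p\sum_{\ell\ge1}2p^{2\ell}(\eta/p)^{5\ell}\le\eta$.

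Call a set of samples *homogeneous* if it lies within one block. Given a statistic computed on an interval starting at $n_0$, its *frozen* version uses $\mathbf C[n_0]^{1/2}\mathbf z[n]$ in place of $\mathbf x[n]$. These vectors are i.i.d. Gaussian given $\mathcal F_{n_0-1}$. The two versions agree when the interval is homogeneous.

### D. Proof of Theorem 3

Consider $m\ge8s$ samples, and let $d=m-|T|$. Write $\mathrm{RSS}_T$ for the residual sum of squares when $x_i$ is regressed on the components in $T$. Define the log-likelihood ratio and its population value by
$$\Lambda=\frac d2\log\frac{\mathrm{RSS}_T}{\mathrm{RSS}_{T\cup U}},\qquad v=\frac d2\log\frac{\operatorname{Var}(x_i\mid\mathbf x_T)}{\operatorname{Var}(x_i\mid\mathbf x_{T\cup U})}. \tag{10}$$
For i.i.d. samples, Lemma 6 in the Appendix represents $\Lambda$ as a sum $\Lambda_0+\xi$ of independent nonnegative variables, where the law of $\Lambda_0$ is known. With $X=\Lambda-\mathrm E\Lambda_0$, the lemma gives
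$$\mathrm Ee^{-\xi}\le e^{-v/2},\qquad \log\mathrm Ee^{\lambda(X-v)}\le C\lambda^2(\ell+v)\quad(|\lambda|\le1/2). \tag{11}$$

Let $v[n]$ be the value of $v$ for $\mathbf C[n]$, and let $V=m^{-1}\sum_nv[n]$. For a null pair, $V=0$. For a complete pair, Assumption 3 shows, as in [1], that the two variances in (10) are at most $\beta$ and differ by at least $\sum_{j\in U}K_{ij}^2/K_{ii}^2$. Therefore
$$V\ge V_0:=\ell N\rho^2/(4\beta).$$
If $v_b$ denotes the value of $v$ on block $b$, then also
$$\sum_bv_b\le(m/L)V. \tag{12}$$

**Part (a).** Take $m=\lfloor L/32\rfloor$. Cut the samples into cells of length $2m$, discarding the remainder. Let $\Lambda_k,\Lambda_k'$ be the statistics of the two halves of cell $k$. Reject when
$$Z=\sum_k\Lambda_k\wedge\Lambda_k'\ge V_0/16 .$$

Each cell has a homogeneous half. For a null pair, $Z$ is therefore at most the sum of the frozen statistics of all halves. Conditioning successively and using Lemma 6 gives $\mathrm Ee^{Z/2}\le e^{C\ell N/m}$.

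For a complete pair, let $v^{(k)}$ be the value of $v$ at the start of cell $k$. Let $Y_k$ be $\Lambda_k\wedge\Lambda_k'\wedge v^{(k)}$, frozen over the whole cell. By (11), the conditional mean of $e^{-Y_k}$ is at most $3e^{-v^{(k)}/2}$. Thus
$$W=\sum_k\big(v^{(k)}/2-Y_k\big)\quad\text{satisfies}\quad\mathrm Ee^W\le3^{N/m}.$$
At most one inhomogeneous cell starts in each block, and $\sum_kv^{(k)}\ge V/4$. By (12),
$$Z\ge\sum_kY_k-V/32\ge3V/32-W .$$

By Markov's inequality, both error probabilities are at most $\exp(C\ell N/m-V_0/32)$. The condition $\rho^2\ge C\beta/L$ makes this at most $e^{-V_0/64}$, and the condition on $N$ gives (9).

**Part (b), known blocks.** Take $m=L$, and let $Z$ be the sum of $X$ over the blocks. Conditioning successively in (11) gives
$$\mathrm E\exp\{\lambda(Z-V)-C\lambda^2(\ell N/m+V)\}\le1 .$$
Reject when $Z\ge V_0/2$, and take $|\lambda|=c(1\wedge m\rho^2/\beta)$. Both error probabilities are then at most
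$$\exp\Big\{-c\,\ell N\Big(\frac{\rho^2}\beta\wedge\frac{L\rho^4}{\beta^2}\Big)\Big\}, \tag{13}$$
which gives (9).

**Part (b), no feedback.** Take $m=\lfloor c_1L\rfloor$, with a small constant $c_1$ chosen below. Lemma 5 will remove the bias caused by change points. To control the fluctuations they cause, we apply it to a statistic that is bounded in terms of either half of its window.

Let $X_0=\Lambda_0-\mathrm E\Lambda_0$. Choose $a=C\sqrt\ell\ge2$ so that $\mathrm P\{|X_0|\le a/2\}\ge3/4$. For a window of $2m$ samples whose halves give the values $X,X'$, put
$$\varphi(X,X')=(-a)\vee\big(X\wedge(a+X'_+)\big).$$
This function is nondecreasing and $1$-Lipschitz in each argument, and
$$|\varphi|\le a+|X|\wedge|X'|. \tag{14}$$
Let $f=\varphi-\mathrm E\varphi(X_0,X_0')$, where $X_0'$ is an independent copy of $X_0$.

On a homogeneous window, write $X=X_0+\xi$ and $X'=X_0'+\xi'$. The difference $\varphi(X,X')-\varphi(X_0,X_0')$ is nonnegative. It is at least $\xi\wedge(1\vee\xi')$ when $|X_0|,|X_0'|\le a/2$. By (11) and Jensen's inequality,
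$$\mathrm E\{\xi\wedge1\}\ge1-e^{-v/2},\qquad\mathrm E\{\xi\wedge\xi'\}\ge v/2-\log2 .$$
Hence $\mathrm Ef\ge c_0v$ for an absolute $c_0>0$. Also $\mathrm Ef=0$ when $v=0$.

Partition $\{1,\dots,N\}$ into intervals $I$ with lengths between $m$ and $2m$. With $S$ as in Lemma 5, put
$$Z=\frac1m\sum_I\big(S(\mathbf x)-S(\mathbf x^{-I})\big).$$
Then $\mathrm EZ=0$ for a null pair, and $\mathrm EZ\ge c_0V$ for a complete pair.

After common windows are cancelled, the summand for $I$ consists of at most $6m$ terms $F=\pm f$. They involve only samples within distance $2m$ of $I$. The window of each term has a homogeneous half. Assign the term to the block $b$ of such a half. For an independent copy $\tilde F$, Jensen's inequality gives $\mathrm Ee^{\lambda(F-\mathrm EF)}\le\mathrm E\cosh\lambda(F-\tilde F)$. There are two cases.

- If the window is homogeneous, then $|F-\tilde F|\le|X-\tilde X|+|X'-\tilde X'|$.
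- Otherwise, let $X$ come from the homogeneous half. Then (14) gives $|F-\tilde F|\le2(a+v_b)+|X-v_b|+|\tilde X-v_b|$.

Use (11), the convexity of $\cosh$, and $\cosh(x+y)\le e^{x^2/2+|y|}$. For $|\lambda|\le c$ we get
$$\log\mathrm Ee^{\lambda(F-\mathrm EF)}\le C\lambda^2(\ell+v_b)+C|\lambda|v_b\,\mathbf 1\{\text{the window is inhomogeneous}\}.$$

A block of length $n_b$ is assigned at most $Cn_b$ terms, of which at most $Cm$ are inhomogeneous. Classify the terms by their position in the summand and by the index of $I$ modulo $5$. This gives $30m$ classes, each consisting of independent terms. Hölder's inequality across the classes, together with (12), yields
$$\log\mathrm Ee^{\lambda(Z-\mathrm EZ)}\le C\lambda^2(\ell N/m+V)+C|\lambda|(m/L)V\qquad(|\lambda|\le c).$$
The constants here do not depend on $c_1$, so we may choose $c_1$ with $Cm/L\le c_0/8$. Reject when $Z\ge c_0V_0/2$. Taking $|\lambda|=c(1\wedge m\rho^2/\beta)$ again gives (13). ∎

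### E. Proof of Theorem 4

In this proof, constants may depend on $s$ and $\beta$. By Theorem 3(a) we may assume $L\le C/\rho^2$.

**A score for one sample.** Fix $(T,U)$ and a node $j\in U$. Put $A=T\cup U\cup\{i\}$, and define
$$\mathbf Q[n]=(\mathbf C_{AA}[n])^{-1},\qquad g[n]=Q_{ij}[n]\sqrt{\det\mathbf Q[n]}\in[-1,1].$$
If $A$ contains $\mathcal N(i)$, then $Q_{ij}=K_{ij}$. Hence $g\equiv0$ for a null pair, and $\sum_ng[n]^2\ge cN\rho^2$ for a complete pair.

Up to a constant, $g[n]$ is a mixed derivative at zero of the conditional density of $\mathbf x_A[n]$. We estimate it by the usual Fourier cutoff:
$$h(\mathbf x)=(2\pi)^{-|A|/2}\int_{\|\boldsymbol\omega\|\le R}\omega_i\omega_j\cos(\boldsymbol\omega^T\mathbf x_A)\,d\boldsymbol\omega .$$
Let $\bar g[n]=\mathrm E\{h(\mathbf x[n])\mid\mathcal F_{n-1}\}$, which is constant on blocks. Taking this expectation replaces the cosine by $\exp(-\boldsymbol\omega^T\mathbf C_{AA}[n]\boldsymbol\omega/2)$, and without the cutoff the result would be $g[n]$. By Assumption 3, $|\bar g[n]-g[n]|\le Ce^{-R^2/4}$.

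For a sufficiently small constant $c_2$, take $R^2=C\log(1/\rho)$ so that
$$|\bar g[n]-g[n]|\le c_2\rho^2,\qquad |h|\le H:=C\log^{s+3/2}(1/\rho). \tag{15}$$
Put $u=5s\tau+\log6$. For a further small constant $c_3$, let
$$m=\Big\lfloor\frac{c_3\rho^2L^2}{H^2\log(1/\rho)}\Big\rfloor .$$
Since $L\le C/\rho^2$, we have $m/L\le Cc_3$.

**The case $m\ge1$.** Let $\mathcal E=\sum_n\bar g[n]^2/H^2$. By (15), there is $\mathcal E_0=cN\rho^2/H^2$ such that $\mathcal E\le\mathcal E_0/8$ for a null pair and $\mathcal E\ge\mathcal E_0$ for a complete pair.

Cut the samples into $M=\lfloor N/m\rfloor$ windows $W_k$ of length $m$, and put
$$y_k=\frac1{H\sqrt m}\sum_{n\in W_k}h(\mathbf x[n]),\qquad Z=\sum_{k<M}y_ky_{k+1}.$$
We reject when $Z\ge\mathcal E_0/2$. For (9), it suffices to show that with probability at least $1-6e^{-u}$,
$$|Z-\mathcal E|\le(\mathcal E+\mathcal E_0)/4. \tag{16}$$

Write $y_k=a_k+e_k$, where $a_k$ is the same sum with $\bar g[n]$ in place of $h(\mathbf x[n])$. Let $a_k'=\sqrt m\,\bar g[\min W_k]/H$, which is determined before $W_k$ starts. Call $k$ *irregular* if $W_k\cup W_{k+1}$ is inhomogeneous. There are at most $2N/L$ irregular indices, and $a_k=a_{k+1}=a_k'$ for all others. Hence
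$$Z=\sum_{k<M}a_ka_{k+1}+\sum_{k<M}(y_ke_{k+1}+a_k'e_k)+\sum_{k\text{ irregular}}(a_{k+1}-a_k')e_k. \tag{17}$$

Each block has length at least $L$ and is involved in at most four irregular indices. Thus
$$\sum_{k\text{ irregular}}\big(a_k^2+a_{k+1}^2+a_k'^2\big)\le C(m/L)\mathcal E .$$
It follows that the first sum in (17) is within $C(m/L)\mathcal E$ of $\mathcal E$, and that $\sum a_k'^2\le2\mathcal E$. By Cauchy–Schwarz, $\sum a_k^2\le\mathcal E$.

Given the past before $W_k$, Hoeffding's lemma gives $\mathrm Ee^{\lambda e_k}\le e^{\lambda^2/2}$, and consequently $\mathrm Ee^{e_k^2/4}\le\sqrt2$. Put $\lambda=\frac1{40}\wedge\sqrt{u/M}$. Exponential Markov inequalities show that, with probability at least $1-6e^{-u}$,
$$\Big|\sum y_ke_{k+1}\Big|\le\frac\lambda2\sum y_k^2+\frac u\lambda,\qquad\Big|\sum a_k'e_k\Big|\le\frac\lambda2\sum a_k'^2+\frac u\lambda,$$
$$\sum e_k^2\le2M+4u,\qquad\sum_{k\text{ irregular}}e_k^2\le C\Big(\frac NL\log L+u\Big).$$
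The irregular indices depend on the data. The last inequality therefore uses a union bound over all index sets of size at most $2N/L$, of which there are at most $(eL)^{2N/L}$.

Insert these bounds into (17), using $y_k^2\le2a_k^2+2e_k^2$, and apply Cauchy–Schwarz to the last sum. For small $c_3$ we obtain
$$|Z-\mathcal E|\le\frac{\mathcal E}4+C\big(\sqrt{Mu}+u\big)+C\,\frac{mN\log L}{L^2}.$$
Since $\log L\le C\log(1/\rho)$, the last term is at most $\mathcal E_0/8$ for small $c_3$. The middle term is at most $\mathcal E_0/8$ when
$$N\ge C\tau\Big(\frac{H^2}{\rho^2}+\frac{H^4}{m\rho^4}\Big).$$
This follows from the hypothesis, because $H^6\log(1/\rho)=C\log^{6s+10}(1/\rho)$. Thus (16) holds.

**The case $m=0$.** Cut the samples into groups of $|A|$. On the first $|A|-1$ samples of a group, regress $x_i$ on the other components in $A$. Let $\sigma$ be minus the sign of the coefficient of $x_j$. Let $Z$ be the sum over the groups of $\sigma\,h(\mathbf x[n])$, where $n$ is the last index of the group.

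For i.i.d. samples, given the regressors, this coefficient is normal with mean $-Q_{ij}/Q_{ii}$ and variance at most $\beta/\zeta^2$, where $\zeta$ is standard normal. Therefore $g\,\mathrm E\sigma\ge cg^2$.

Let $G=\sum_ng[n]^2$. Replacing each product $\sigma g[n]$ by its frozen version affects only groups that contain a change point. If $g_b$ is the value of $g$ on block $b$, the total change is at most
$$2\sum_b|g_b|\le2\sqrt{NG}/L .$$
The conditional means of the frozen products sum to at least $cG$. By Azuma's inequality and (15), with probability at least $1-2e^{-u}$,
$$Z\ge cG-2\sqrt{NG}/L-c_2N\rho^2-CH\sqrt{Nu}.$$

For a complete pair, $G\ge cN\rho^2$. Since $\rho\ge C/L$, the first two terms then total at least $c_4N\rho^2$, where $c_4$ does not depend on $c_2$. For a null pair, $Z\le c_2N\rho^2+CH\sqrt{Nu}$ with probability at least $1-e^{-u}$.

Choose $c_2\le c_4/4$ and reject when $Z\ge c_4N\rho^2/2$. This achieves (9) once $N\ge CH^2\tau/\rho^4$. Finally, $m=0$ implies $\rho^{-4}\le CH^2\log(1/\rho)/(L^2\rho^6)$, so this sample size is also covered by the hypothesis. ∎

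## Appendix

The proof of Theorem 3 relies on the following decomposition of the statistic (10).

**Lemma 6.** *For $m\ge8s$ i.i.d. zero-mean Gaussian samples, $\Lambda$ has the law of $\Lambda_0+\xi$, where the summands are independent and nonnegative. The law of $\Lambda_0$ depends only on $d$ and $\ell$, and*
$$\mathrm E\Lambda_0\le C\ell,\qquad\log\mathrm Ee^{\lambda(\Lambda_0-\mathrm E\Lambda_0)}\le C\lambda^2\ell\quad(|\lambda|\le1/2),$$
$$\log\mathrm Ee^{\lambda\xi}\le\frac{v\lambda}{1-\lambda}\quad(\lambda<1).$$

*Proof.* Put $\alpha=d/2$ and $r=1-e^{-v/\alpha}$, and let $(\alpha)_k$ denote the rising factorial. After projecting out the components in $T$, the Gram matrix of the components in $U\cup\{i\}$ is Wishart with $d$ degrees of freedom. Fisher's formula for the multiple correlation coefficient [12, Sec. 5.2] states that
$$\frac{\mathrm{RSS}_{T\cup U}}{\mathrm{RSS}_T}\sim\mathrm{Beta}\Big(\alpha-\frac\ell2,\ \frac\ell2+J\Big),\qquad\mathrm P\{J=k\}=\frac{(\alpha)_k}{k!}\,r^k(1-r)^\alpha .$$
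This is the law of $B_0B_1$ for independent $B_0\sim\mathrm{Beta}(\alpha-\ell/2,\ell/2)$ and $B_1\sim\mathrm{Beta}(\alpha,J)$, where $B_1=1$ if $J=0$. Set $\Lambda_0=-\alpha\log B_0$ and $\xi=-\alpha\log B_1$.

Up to an additive constant,
$$\log\mathrm Ee^{\lambda\Lambda_0}=\log\Gamma(\alpha-\lambda\alpha-\ell/2)-\log\Gamma(\alpha-\lambda\alpha).$$
For $|\lambda|\le1/2$, both arguments are at least $\alpha/3\ge1$. For $x\ge1$, the second and third derivatives of $\log\Gamma(x)$ are $O(1/x)$ and $O(1/x^2)$. By the mean value theorem, the first two derivatives of the displayed function are $O(\ell)$. This proves the claims about $\Lambda_0$.

For $\xi$, put $t=\lambda\alpha$ and $b=\alpha-t>0$. The beta moments and Euler's transformation give
$$\mathrm Ee^{\lambda\xi}=(1-r)^\alpha\,{}_2F_1(\alpha,\alpha;b;r)=(1-r)^{-t}\,{}_2F_1(-t,-t;b;r).$$
For every $k\ge0$ we have $(k-t)^2\le(k+b)(k+t^2/b)$. The last hypergeometric series is therefore bounded term by term by
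$$\sum_{k\ge0}\frac{(t^2/b)_k}{k!}\,r^k=(1-r)^{-t^2/b}.$$
Since $t+t^2/b=\alpha\lambda/(1-\lambda)$, the bound for $\xi$ follows. ∎
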